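# MAXIMUM LIKELIHOOD IS EXPONENTIALLY INADMISSIBLE FOR ORDINAL OPTIMIZATION WITH NON-CANONICAL LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider selecting the best of several stochastic systems whose means follow a generalized linear model with $d$ parameters. The standard approach fits the model by maximum likelihood and tunes the allocation to the resulting large deviations rate. For a canonical link, no consistent rule makes better use of the samples. We prove the opposite for every other analytic link with a concave log-likelihood. For almost every feature matrix and every static allocation that samples more than $4d$ systems, a single estimator has an exponentially smaller probability of false selection than maximum likelihood at every parameter with a unique best system. The parameter may range over any given compact set, and over the whole space for the probit and complementary log-log links. The same estimator improves the entire rate function of maximum likelihood. We also show that no rule attains the Kullback-Leibler rate at all parameters, and that the avoidable loss can be an arbitrarily large factor in the exponent.

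## 1 INTRODUCTION

Suppose that a fixed number of samples is to be spent on several stochastic systems, after which the one believed to have the largest mean is selected. If the means depend on known features through a generalized linear model (GLM), every sample is informative about every system. A procedure then has two parts: an allocation of the budget, and a rule that turns the samples into a selection.

Ahn and Shin (2020), following the large deviations approach of Glynn and Juneja (2004), fix the second part and optimize the first. They select the system that is best under the maximum likelihood estimator (MLE), and they seek the allocation under which the probability of false selection decays fastest. Their Lemma 1 bounds the rate function of the MLE by a Kullback-Leibler (KL) divergence, and the two agree locally. This leaves open whether the rate being optimized is the right one. Can the same samples be used to make a better selection?

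The answer depends on the link. For a canonical link, the MLE attains the KL bound and is optimal at every parameter. For other links it is easy to beat the MLE at one parameter by sacrificing others. Our main contribution is to show that *no sacrifice is needed*. We construct one estimator whose rate function is nowhere smaller than that of the MLE. For generic features, it is strictly larger at every deviation that changes the line spanned by the slope vector (Theorem 1). Selecting with this estimator therefore gives a strictly larger exponent *at all parameters simultaneously* (Theorem 2). The result covers probit, complementary log-log, gamma and negative binomial regression.

The reason is that, under a non-canonical link, the residuals retain information that the MLE discards. A given error of the MLE has one most likely cause, which is a particular vector of sample means. We prove that this vector determines the true parameter. The estimator can thus recognize each of its most likely failures and correct it slightly, and the corrections required by different parameters do not conflict.

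The closest work concerns large deviations of estimators. The KL bound is due to Bahadur; see Bahadur et al. (1980). Kester and Kallenberg (1986) show that the MLE attains it in exponential families with a convex parameter set, and that curved families generally have no optimal estimator. This does not imply that the MLE is dominated. Efron (1975) and Fu (1982) relate the local loss of the MLE to statistical curvature, in line with its second-order efficiency. For location families, Huber (1968) and Sievers (1978) study estimators tuned to one prescribed size of deviation. Joutard (2004) and Arcones (2006) derive rate functions of M-estimators. To our knowledge, no earlier estimator is known to improve the rate function of the MLE in a GLM for all parameters and deviations at once.

Recent work on fixed-budget selection asks what can be gained by changing the *sampling*. Imbens et al. (2025) show that adaptive designs can dominate static ones, while Degenne (2023), Goldberger (2026), and Li and Wan (2026) study the limits of targeting the best static rate. Our question is complementary, since the samples are unchanged. The phenomenon also has no counterpart for independent systems, where the MLE attains the KL bound.

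Section 2 describes the model and the rate function of the MLE. Section 3 constructs the estimator and proves the main results. Section 4 gives an example with a large gain, and Section 5 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Model Preliminaries

There are $k$ systems with distinct known features $\mathbf x_i\in\mathbb R^d$. Samples are independent, and those of system $i$ have density

$$h(y)\exp\{\eta(\theta'\mathbf x_i)\,y-A(\eta(\theta'\mathbf x_i))\},\tag{1}$$

where $\theta\in\mathbb R^d$ is unknown. The mean of system $i$ is $g(\theta'\mathbf x_i)$, where $g=\dot A\circ\eta$ is the link function. The link is *canonical* if $\eta$ is affine. Let $\Xi=\{\xi:A(\xi)<\infty\}$ and $M=\dot A(\Xi)$. The following is assumed throughout.

**Assumption 1** The interval $\Xi$ is open and $\ddot A>0$ on it. The function $\eta$ is a real-analytic bijection from $\mathbb R$ onto $\Xi$ with $\dot\eta>0$. For each $y\in M$, the function $\kappa\mapsto A(\eta(\kappa))-y\eta(\kappa)$ has a positive second derivative.

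The last condition is the usual concavity of the log-likelihood (Wedderburn 1976), under which the score equation defines the MLE. Assumption 1 holds for the linear-normal, logistic and log-linear Poisson models, which are canonical. It also holds for binary outputs with the probit or complementary log-log link, and for gamma and negative binomial outputs with known shape and the log link, which are not.

We allow either $\mathbf x_i=\mathbf z_i$ or $\mathbf x_i=(1,\mathbf z_i')'$, where $\mathbf z_i\in\mathbb R^m$, so that $d=m$ or $d=m+1$. Except in Section 4, we take $m\ge2$. "Almost every feature matrix" refers to Lebesgue measure on $(\mathbf z_1,\dots,\mathbf z_k)$. The *slope* $b(\theta)\in\mathbb R^m$ is the part of $\theta$ that multiplies $\mathbf z$. Two parameters are *nonparallel* if their slopes are linearly independent.

Fix an allocation $\alpha$ in the probability simplex. Let $S=\{i:\alpha_i>0\}$, and suppose that $\{\mathbf x_i\}_{i\in S}$ spans $\mathbb R^d$. Given a budget $T$, system $i$ receives $\lfloor\alpha_iT\rfloor$ samples. Let $\bar Y_T\in M^S$ be the vector of sample means, each computed with one additional fictitious observation $y_0\in M$. This correction ensures that the MLE exists.

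**Notational convention.** A prime denotes transposition and a dot denotes differentiation. Sums over $i$ run over $S$. We write $\boldsymbol\eta(\theta)=(\eta(\theta'\mathbf x_i))_{i\in S}$ and $\boldsymbol\mu(\theta)=(g(\theta'\mathbf x_i))_{i\in S}$, and we suppress $\alpha$ in function arguments.

### 2.2 Large Deviations Preliminaries

Let $A^*$ be the convex conjugate of $A$, and define

$$\mathrm{kl}(y,\xi)=A^*(y)-y\xi+A(\xi),\qquad D(y,\theta)=\sum_i\alpha_i\,\mathrm{kl}\big(y_i,\eta(\theta'\mathbf x_i)\big).$$

For $y\in M$, $\mathrm{kl}(y,\xi)$ is the KL divergence of the distribution with mean $y$ from the one with natural parameter $\xi$. As a function of $y$, it is convex and lower semicontinuous, has compact sublevel sets, and vanishes only at $\dot A(\xi)$.

For $y\in M^S$, let $\mathsf P_y$ denote sampling from the exponential family with means $y$. We use three standard facts:

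$$\limsup_{T\to\infty}\tfrac1T\log\mathsf P_\theta\big(D(\bar Y_T,\theta)\ge r\big)\le-r,\tag{2}$$

$$\liminf_{T\to\infty}\tfrac1T\log\mathsf P_\theta(\bar Y_T\in U)\ge-D(y,\theta)\quad\text{for every neighborhood }U\text{ of }y,\tag{3}$$

$$\limsup_{T\to\infty}\tfrac1T\log\mathsf P_\theta(E_T)\ge-D(y,\theta)\quad\text{whenever }\limsup_{T\to\infty}\mathsf P_y(E_T)>0.\tag{4}$$

The first follows from independence and the Chernoff bound $\mathsf P(n\,\mathrm{kl}(\bar Y,\xi)\ge t)\le2e^{-t}$ for a mean of $n$ samples. By convexity, the fictitious observation increases $D$ by at most $O(1/T)$. The other two follow from a change of measure and the law of large numbers; see Dembo and Zeitouni (2009).

The score is

$$s(y,\lambda)=-\nabla_\lambda D(y,\lambda)=\sum_i\alpha_i\,\dot\eta(\lambda'\mathbf x_i)\big(y_i-g(\lambda'\mathbf x_i)\big)\mathbf x_i .$$

For $y\in M^S$, the function $D(y,\cdot)$ is coercive and has a positive definite Hessian. Its minimizer $\hat\theta(y)$ is thus the unique root of the score, and it is smooth in $y$. The MLE is $\hat\theta_T=\hat\theta(\bar Y_T)$. The rate function used by Ahn and Shin (2020) is

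$$I_\theta(\lambda)=-\min_{v\in\mathbb R^d}\sum_i\alpha_i\Big[A\big(\eta(\theta'\mathbf x_i)+w_i\big)-A\big(\eta(\theta'\mathbf x_i)\big)-g(\lambda'\mathbf x_i)w_i\Big],\qquad w_i=\dot\eta(\lambda'\mathbf x_i)\,v'\mathbf x_i.\tag{5}$$

It is nonnegative. As $v$ varies, $w$ ranges over the tangent space of the model at $\lambda$,

$$L_\lambda=\big\{(\dot\eta(\lambda'\mathbf x_i)\,v'\mathbf x_i)_{i\in S}:v\in\mathbb R^d\big\}.$$

**Lemma 1** (Geometry of the MLE) The minimum in (5) is attained at a unique point $v(\theta,\lambda)$, which is smooth in $(\theta,\lambda)$. With the corresponding $w$, put $\xi(\theta,\lambda)=\boldsymbol\eta(\theta)+w$ and $y_i(\theta,\lambda)=\dot A(\xi_i(\theta,\lambda))$. Then $\hat\theta(y(\theta,\lambda))=\lambda$, and whenever $D(y,\theta)<\infty$,

$$D(y,\theta)-I_\theta(\lambda)=\sum_i\alpha_i\,\mathrm{kl}\big(y_i,\xi_i(\theta,\lambda)\big)+v(\theta,\lambda)'s(y,\lambda).\tag{6}$$

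Moreover, $\nabla I_\theta(\lambda)\ne0$ for $\lambda\ne\theta$.

*Proof of Lemma 1.* For $y\in M$, the function $\xi\mapsto A(\xi)-y\xi$ tends to infinity at both ends of $\Xi$. The map $v\mapsto w$ is injective. Hence the objective in (5) has a unique interior minimizer with a positive definite Hessian, and the implicit function theorem gives smoothness. The first-order condition is $s(y(\theta,\lambda),\lambda)=0$. Substituting the definitions gives (6).

By the envelope theorem, $\nabla I_\theta(\lambda)=\nabla_\lambda^2D(y,\lambda)\,v(\theta,\lambda)$ at $y=y(\theta,\lambda)$. If this vanishes, then $v(\theta,\lambda)=0$. In that case $y(\theta,\lambda)=\boldsymbol\mu(\theta)$, so $\lambda=\theta$. □

Taking $\lambda=\hat\theta(y)$ in (6) gives

$$D(y,\theta)\ge I_\theta(\hat\theta(y)),\quad\text{with equality if and only if }y=y(\theta,\hat\theta(y)).\tag{7}$$

Thus $y(\theta,\lambda)$ is the most likely way for the MLE to equal $\lambda$ when the truth is $\theta$. By (2), (3) and (7), every Borel set $F$ satisfies

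$$-\inf_{\mathrm{int}\,F}I_\theta\le\liminf_{T\to\infty}\tfrac1T\log\mathsf P_\theta(\hat\theta_T\in F)\le\limsup_{T\to\infty}\tfrac1T\log\mathsf P_\theta(\hat\theta_T\in F)\le-\inf_FI_\theta.\tag{8}$$

The lower bound uses only continuity near $y(\theta,\lambda)$. It therefore also holds for the uncorrected MLE, however that is defined when the likelihood has no maximizer.

### 2.3 Problem Formulation

Let $\theta$ have a unique best system, labeled 1. Define the false selection set, with ties included, by

$$\mathrm{FS}=\{\lambda:\lambda'\mathbf x_1\le\lambda'\mathbf x_j\text{ for some }j\ne1\}.$$

The *exponent* of a selection rule at $\theta$ is $-\limsup_T T^{-1}\log\mathsf P_\theta(\text{false selection})$. Since FS is the closure of its interior, (8) shows that selection by the MLE has exponent

$$\rho(\theta)=\inf_{\lambda\in\mathrm{FS}}I_\theta(\lambda).$$

This is the quantity that Ahn and Shin (2020) maximize over $\alpha$.

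A rule is *consistent* if its error probability tends to zero at every parameter in $\mathbb R^d$ with a unique best system. By (4) and continuity, the exponent of a consistent rule is at most the KL rate

$$\bar\rho(\theta)=\inf_{\lambda\in\mathrm{FS}}D(\boldsymbol\mu(\lambda),\theta).$$

For a canonical link, $\boldsymbol\eta(\lambda)-\boldsymbol\eta(\theta)\in L_\lambda$. Hence $y(\theta,\lambda)=\boldsymbol\mu(\lambda)$ and $\rho=\bar\rho$, so no consistent rule improves on the MLE at any parameter. We ask whether, for other links, one consistent rule can improve on it at every parameter.

## 3 AN ESTIMATOR THAT DOMINATES MAXIMUM LIKELIHOOD

Fix a closed set $\Theta\subseteq\mathbb R^d$ on which improvement is sought. Inequality (7) says that the MLE leaves a nonnegative slack against every possible true parameter. We move the estimate so as to enlarge the smallest slack. For $y\in M^S$, define

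$$Q(y,\lambda)=\inf_{\vartheta\in\Theta\cup\{\hat\theta(y)\}}\big\{D(y,\vartheta)-I_\vartheta(\lambda)\big\}-\|\lambda-\hat\theta(y)\|^2 .\tag{9}$$

Measuring each parameter against its own benchmark exponent is in the spirit of the competitive minimax tests of Feder and Merhav (2002).

The function $Q(y,\cdot)$ is upper semicontinuous and tends to $-\infty$ at infinity. Let $\theta^+(y)$ be a measurably chosen maximizer, and let $V(y)$ be the maximum. Our estimator is $\theta_T^+=\theta^+(\bar Y_T)$. By (7), $V(y)\ge Q(y,\hat\theta(y))\ge0$. By definition,

$$D(y,\vartheta)\ge I_\vartheta(\theta^+(y))+\|\theta^+(y)-\hat\theta(y)\|^2+V(y)\qquad\text{for all }\vartheta\in\Theta\cup\{\hat\theta(y)\}.\tag{10}$$

For a strict improvement, we need $V$ to be bounded away from zero near $y(\theta,\lambda)$. The obstacle is that another parameter $\vartheta$ might have $y(\vartheta,\lambda)=y(\theta,\lambda)$ and require the opposite correction. The chord $\boldsymbol\eta(\vartheta)-\boldsymbol\eta(\theta)$ would then lie in $L_\lambda$. The next two lemmas rule this out. The first is a form of an identifiability principle of Sontag (2002), and we include a proof.

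**Lemma 2** (Generic points detect identities) Let $f$ be real-analytic on $\mathbb R^r\times\mathbb R^m$, and let $n>r$. Almost every $(\mathbf z_1,\dots,\mathbf z_n)$ has the following property: for every $p\in\mathbb R^r$, if $f(p,\mathbf z_j)=0$ for all $j$, then $f(p,\cdot)\equiv0$.

*Proof of Lemma 2.* Suppose that $f(p,\cdot)$ vanishes at each $\mathbf z_j$ but not identically. By analyticity, there are multi-indices $\beta_j$ such that

$$\partial_{\mathbf z}^{\beta_j}f(p,\mathbf z_j)=0,\qquad\nabla_{\mathbf z}\partial_{\mathbf z}^{\beta_j}f(p,\mathbf z_j)\ne0,\qquad j=1,\dots,n.$$

For fixed $(\beta_1,\dots,\beta_n)$, the $n$ equations have linearly independent gradients. These conditions therefore define a smooth manifold of points $(p,\mathbf z_1,\dots,\mathbf z_n)$ of dimension $r+nm-n<nm$. Its projection to $\mathbb R^{nm}$ is a null set. There are only countably many choices of the multi-indices. □

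**Lemma 3** (Chords and tangent spaces) Suppose that the link is not canonical. For almost every feature matrix, the following statements hold for every $S$ with $|S|>4d$.

(a) If $\theta$ and $\lambda$ are nonparallel, then $\boldsymbol\eta(\vartheta)-\boldsymbol\eta(\theta)\notin L_\lambda$ for every $\vartheta\ne\theta$.

(b) If $\theta$ and $\vartheta$ are nonparallel, then no $\boldsymbol\eta(\lambda)$ lies on the open segment between $\boldsymbol\eta(\theta)$ and $\boldsymbol\eta(\vartheta)$.

(c) In the probit and complementary log-log models, if $b(\lambda)\ne0$ and $\|\vartheta_n\|\to\infty$, then no limit point of $\boldsymbol\eta(\vartheta_n)/\|\boldsymbol\eta(\vartheta_n)\|$ lies in $L_\lambda$.

*Proof of Lemma 3.* We may assume that any $m+1$ of the $\mathbf z_i$ are affinely independent. The proof involves five families of analytic equations in $\mathbf z$, each with at most $4d$ real parameters. Apply Lemma 2 to each family and each set of $4d+1$ systems. Outside one null set, any of these equations that holds at $4d+1$ systems then holds for all $\mathbf z$. For the last family, which has $3d$ parameters, we use sets of $3d+1$ systems instead. We repeatedly use the fact that $\dot\eta$ is positive and nonconstant.

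*Step 1.* Suppose that (a) fails. Then, for some $v$ and all $\mathbf z$,

$$\eta(\theta'\mathbf x)-\eta(\vartheta'\mathbf x)=\dot\eta(\lambda'\mathbf x)\,v'\mathbf x.\tag{11}$$

First let $\theta$ and $\vartheta$ be nonparallel. Choose affine coordinates on $\mathbb R^m$ whose first two members $p,t$ satisfy $\theta'\mathbf x=p+t$ and $\vartheta'\mathbf x=p-t$, and fix the other coordinates. The left side of (11) vanishes exactly when $t=0$, so $v'\mathbf x=2ct$ with $c\ne0$. Writing $\lambda'\mathbf x=a_0+a_1p+a_2t$, we obtain

$$\frac{\eta(p+t)-\eta(p-t)}{2t}=c\,\dot\eta(a_0+a_1p+a_2t).$$

Letting $t\to0$ shows that $a_1\ne0$. The left side is even in $t$, so $a_2\ddot\eta(a_0+a_1p)=0$ for all $p$, and hence $a_2=0$. The left side then does not depend on $t$, and its Taylor expansion gives $\dddot\eta\equiv0$; compare Aczél (1985). A polynomial of degree at most two that increases on $\mathbb R$ is affine, a contradiction.

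Now let $b(\vartheta)$ be a multiple of $b(\theta)$. The left side of (11) is then a function $G$ of $u=\theta'\mathbf x$, and $G\not\equiv0$ because $\vartheta\ne\theta$. Use $u$ and $t=\lambda'\mathbf x$ as the first two coordinates, and fix $u$ with $G(u)\ne0$. By (11), $G(u)/\dot\eta(t)$ is affine in $t$. Since it never vanishes, it is constant, which is again a contradiction.

*Step 2.* If (b) fails, then for some $t\in(0,1)$ and all $\mathbf z$,

$$\eta(\lambda'\mathbf x)=(1-t)\eta(u_1)+t\eta(u_2),\qquad u_1=\theta'\mathbf x,\quad u_2=\vartheta'\mathbf x.$$

The right side strictly increases in each of the coordinates $u_1,u_2$. Hence $\lambda'\mathbf x=a_0+a_1u_1+a_2u_2$ with $a_1,a_2>0$. Taking the mixed derivative gives $\ddot\eta\equiv0$, a contradiction.

*Step 3.* Suppose that (c) fails for the probit link. Here $\eta(\kappa)=\kappa|\kappa|/2+o(\kappa^2)$ as $|\kappa|\to\infty$. Each limit point therefore has coordinates $(a'\mathbf x_i)|a'\mathbf x_i|$ for some $a\ne0$. It follows that, for some $v$ and all $\mathbf z$,

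$$(a'\mathbf x)^4=\dot\eta(\lambda'\mathbf x)^2(v'\mathbf x)^2.$$

If $b(a)\ne0$, the affine function $v'\mathbf x$ vanishes to second order on the hyperplane $a'\mathbf x=0$. It is then identically zero, which is impossible. If $b(a)=0$, then $v'\mathbf x$ never vanishes and so is constant. This makes $\dot\eta(\lambda'\mathbf x)$ constant, contrary to $b(\lambda)\ne0$.

*Step 4.* For the complementary log-log link, $\eta(\kappa)=e^\kappa+\min(\kappa,0)+O(1)$. Put $N_n=\|\boldsymbol\eta(\vartheta_n)\|$, which tends to infinity. The sequences $\vartheta_n/N_n$ and $e^{\vartheta_n'\mathbf x_i}/N_n$ are bounded. Suppose that $\boldsymbol\eta(\vartheta_n)/N_n\to\zeta\in L_\lambda$ along a subsequence, and pass to a further subsequence along which these bounded sequences converge. Write $\zeta_i=\dot\eta(\lambda'\mathbf x_i)v'\mathbf x_i$, where $v\ne0$. Let $S_1$ be the set of $i\in S$ for which $e^{\vartheta_n'\mathbf x_i}/N_n$ has a positive limit.

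If $|S_1|>d$, then $\vartheta_n'\mathbf x_i-\log N_n$ converges at $m+1$ affinely independent points. Thus $b(\vartheta_n)$ converges, the model has an intercept, and the intercept equals $\log N_n$ plus a convergent sequence. Consequently $\zeta_i=e^{a'\mathbf x_i}$ for some $a$, and

$$e^{a'\mathbf x}=\dot\eta(\lambda'\mathbf x)\,v'\mathbf x\quad\text{for all }\mathbf z.$$

Then $v'\mathbf x$ is constant and $\log\dot\eta$ is affine. Since $\dot\eta(\kappa)\to1$ as $\kappa\to-\infty$, it follows that $\dot\eta$ is constant, a contradiction.

If $|S_1|\le d$, let $a=\lim\vartheta_n/N_n$. Then $\zeta_i=\min(a'\mathbf x_i,0)$ for at least $3d+1$ systems, so

$$v'\mathbf x\,\big(\dot\eta(\lambda'\mathbf x)\,v'\mathbf x-a'\mathbf x\big)=0\quad\text{for all }\mathbf z.$$

Since $v\ne0$, the second factor vanishes identically. The affine functions $v'\mathbf x$ and $a'\mathbf x$ then have the same zeros, so they are proportional. Once more $\dot\eta$ is constant, a contradiction. □

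**Assumption 2** The link is not canonical, the feature matrix lies outside the null set excluded in the proof of Lemma 3, and $|S|>4d$. Either $\Theta$ is compact, or $\Theta=\mathbb R^d$ and the model is probit or complementary log-log.

**Proposition 1** (Positive slack) Let Assumption 2 hold, and let $\theta\in\Theta$ and $\lambda$ be nonparallel. Then $V$ is bounded below by a positive constant on a neighborhood of $y^*=y(\theta,\lambda)$.

*Proof of Proposition 1.* By Lemma 1, $2a:=\|\nabla I_\theta(\lambda)\|>0$. Define $\lambda_t=\lambda-t\nabla I_\theta(\lambda)/(2a)$. Let $\Theta_1$ be the union of $\Theta$ and the closed unit ball around $\lambda$. It contains $\hat\theta(y)$ for $y$ near $y^*$. We bound $D(y,\vartheta)-I_\vartheta(\lambda_t)$ from below on three parts of $\Theta_1$.

*Step 1.* Consider $\vartheta$ near $\theta$. By smoothness, there is $r>0$ such that $I_\vartheta(\lambda_t)\le I_\vartheta(\lambda)-at$ whenever $\|\vartheta-\theta\|\le r$ and $0\le t\le r$. Since $\hat\theta(y^*)=\lambda$, inequality (7) gives

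$$D(y^*,\vartheta)-I_\vartheta(\lambda_t)\ge at\qquad\text{for }\|\vartheta-\theta\|\le r.\tag{12}$$

*Step 2.* We claim that there are $R<\infty$ and a neighborhood of $(y^*,\lambda)$ on which $D(y,\vartheta)-I_\vartheta(\tilde\lambda)>1$ for all $\vartheta\in\Theta_1$ with $\|\vartheta\|\ge R$. This is vacuous for compact $\Theta$, so consider the two binary models.

If the claim fails, there are $\|\vartheta_n\|\to\infty$ and $(y_n,\tilde\lambda_n)\to(y^*,\lambda)$ with $D(y_n,\vartheta_n)-I_{\vartheta_n}(\tilde\lambda_n)\le1$. Let $v_n$, $w_n$ and $\xi_n=\boldsymbol\eta(\vartheta_n)+w_n$ be as in Lemma 1 for the pair $(\vartheta_n,\tilde\lambda_n)$. We have $\|v_n\|=O(\|w_n\|)$ and $s(y_n,\tilde\lambda_n)\to0$. For binary outputs, $\mathrm{kl}(y,\xi)\ge\min(y,1-y)|\xi|-\log2$. Hence (6) implies

$$\|\xi_n\|\le O(1)+o(1)\|w_n\|.$$

Since $\|\boldsymbol\eta(\vartheta_n)\|\to\infty$, it follows that $\|w_n\|\to\infty$ and

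$$\frac{\boldsymbol\eta(\vartheta_n)}{\|\boldsymbol\eta(\vartheta_n)\|}=-\frac{w_n}{\|w_n\|}+o(1).$$

Every limit point of the right side lies in $L_\lambda$. This contradicts Lemma 3(c).

*Step 3.* The remaining set $C=\{\vartheta\in\Theta_1:\|\vartheta-\theta\|\ge r,\ \|\vartheta\|\le R\}$ is compact. For $\vartheta\in C$, we have $D(y^*,\vartheta)>I_\vartheta(\lambda)$. Indeed, equality would give $y(\vartheta,\lambda)=y(\theta,\lambda)$ by (7). Then $\boldsymbol\eta(\vartheta)-\boldsymbol\eta(\theta)\in L_\lambda$, contrary to Lemma 3(a).

By continuity and Step 2, there are $c>0$ and an open neighborhood $W$ of $(y^*,\lambda)$ such that

$$D(y,\vartheta)-I_\vartheta(\tilde\lambda)\ge c\qquad\text{for }(y,\tilde\lambda)\in W,\ \vartheta\in\Theta_1,\ \|\vartheta-\theta\|\ge r.\tag{13}$$

*Step 4.* Fix $t>0$ so small that $t\le r$, $at\le c$, $t\le a/8$ and $(y^*,\lambda_t)\in W$. Let $y$ be sufficiently close to $y^*$. By (12), (13) and continuity, the infimum in (9) at $\lambda_t$ is at least $at/2$. Also $\|\lambda_t-\hat\theta(y)\|^2\le2t^2\le at/4$. Therefore $V(y)\ge Q(y,\lambda_t)\ge at/4$. □

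We can now compare the new estimator with the MLE, whose exact rates are given by (8).

**Theorem 1** (Domination of the MLE) The estimator $\theta_T^+$ is consistent at every $\theta\in\mathbb R^d$. For every $\theta\in\Theta$ and every nonempty Borel set $F$,

$$\limsup_{T\to\infty}\frac1T\log\mathsf P_\theta(\theta_T^+\in F)\le-\inf_FI_\theta.\tag{14}$$

Under Assumption 2, the inequality is strict whenever each minimizing sequence for $I_\theta$ in $F$ has a limit point that is nonparallel to $\theta$. In particular, it is strict for every compact set of points nonparallel to $\theta$.

*Proof of Theorem 1.* Taking $\vartheta=\hat\theta(y)$ in (10) gives

$$\|\theta^+(y)-\hat\theta(y)\|^2\le D(y,\hat\theta(y))\le D(y,\theta)$$

for every $\theta\in\mathbb R^d$. Consistency follows from the law of large numbers.

Now let $\theta\in\Theta$ and $J=\inf\{D(y,\theta):\theta^+(y)\in F\}$. By (2), the left side of (14) is at most $-J$. By (10), $J\ge\inf_FI_\theta$. This proves (14).

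Suppose that the conditions for strictness hold but $J=\inf_FI_\theta$. Choose $y_n$ with $\lambda_n=\theta^+(y_n)\in F$ and $D(y_n,\theta)\to J$. By (10),

$$I_\theta(\lambda_n)\to J,\qquad\|\lambda_n-\hat\theta(y_n)\|\to0,\qquad V(y_n)\to0.$$

Along a subsequence, $\lambda_n$ and $\hat\theta(y_n)$ converge to a point $\lambda$ nonparallel to $\theta$. By (6),

$$\sum_i\alpha_i\,\mathrm{kl}\big(y_{ni},\xi_i(\theta,\hat\theta(y_n))\big)=D(y_n,\theta)-I_\theta(\hat\theta(y_n))\to0.$$

Since $\xi(\theta,\hat\theta(y_n))\to\xi(\theta,\lambda)$, this forces $y_n\to y(\theta,\lambda)$. Proposition 1 then contradicts $V(y_n)\to0$. □

To apply Theorem 1 to the unbounded set FS, we must locate the most likely false selections.

**Lemma 4** (Most likely false selections) Suppose that the $\mathbf z_i$ are not collinear and that $\theta$ has a unique best system. Every minimizing sequence for $I_\theta$ in FS is bounded, and every minimizer is nonparallel to $\theta$.

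*Proof of Lemma 4.* *Step 1.* Suppose that $I_\theta(\lambda_n)\to\rho(\theta)$ and $\|\lambda_n\|\to\infty$, where $\lambda_n'(\mathbf x_1-\mathbf x_j)\le0$ for a fixed $j\ne1$. Put $y_n=y(\theta,\lambda_n)$ and $\kappa_{ni}=\lambda_n'\mathbf x_i$. Since $D(y_n,\theta)=I_\theta(\lambda_n)$, we may pass to a subsequence with $y_n\to y$ and $D(y,\theta)\le\rho(\theta)$. We may also assume that $\kappa_{ni}\to\kappa_i\in[-\infty,\infty]$. Let $S_0=\{i\in S:|\kappa_i|<\infty\}$, which is a proper subset of $S$.

The functions $\phi_{ni}(\kappa)=\mathrm{kl}(y_{ni},\eta(\kappa))$ are convex and nonnegative, and the values $\phi_{ni}(0)$ are bounded. Hence the numbers

$$\kappa_{ni}\dot\phi_{ni}(\kappa_{ni})\ge\phi_{ni}(\kappa_{ni})-\phi_{ni}(0)$$

are bounded below. Their $\alpha$-weighted sum is $-\lambda_n's(y_n,\lambda_n)=0$, so they are bounded. Thus $\dot\phi_{ni}(\kappa_{ni})\to0$ for $i\in S\setminus S_0$. In the limit, the score equation becomes

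$$\sum_{i\in S_0}\alpha_i\dot\eta(\kappa_i)\big(y_i-g(\kappa_i)\big)\mathbf x_i=0.\tag{15}$$

If $\kappa_i=+\infty$, convexity gives $\lim_n\dot\phi_{ni}(u)\le0$ for each fixed $u$. That is, $y_i\ge g(u)$ for every $u$. Similarly, $y_i\le g(u)$ for every $u$ if $\kappa_i=-\infty$.

Choose $B>\max_i|\theta'\mathbf x_i|$. For large $n$, the point $\lambda_n$ lies in the polyhedron

$$P=\{\lambda:\lambda'(\mathbf x_1-\mathbf x_j)\le0,\ \ \mathrm{sign}(\kappa_i)\lambda'\mathbf x_i\ge B\text{ for }i\in S\setminus S_0\}.$$

A linear image of a polyhedron is closed. Hence some $\lambda^\circ\in P$ satisfies $(\lambda^\circ)'\mathbf x_i=\kappa_i$ for all $i\in S_0$. Set $y_i^\circ=y_i$ on $S_0$, and $y_i^\circ=g((\lambda^\circ)'\mathbf x_i)$ on $S\setminus S_0$. By (15), $s(y^\circ,\lambda^\circ)=0$. For $i\notin S_0$, the value $y_i^\circ$ lies strictly between $g(\theta'\mathbf x_i)$ and $y_i$. Therefore (6) gives

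$$I_\theta(\lambda^\circ)\le D(y^\circ,\theta)<D(y,\theta)\le\rho(\theta).$$

This is impossible, because $\lambda^\circ\in\mathrm{FS}$.

*Step 2.* Let $\lambda$ be a minimizer. By Lemma 1, $\nabla I_\theta(\lambda)\ne0$, so $\lambda$ is on the boundary of FS. In particular, $\lambda'(\mathbf x_1-\mathbf x_j)=0$ for some $j\ne1$. Note that $b(\theta)\ne0$. If $b(\lambda)=c\,b(\theta)$, then $c=0$, because $\theta'(\mathbf x_1-\mathbf x_j)>0$.

In that case $\lambda$ lies on the boundary of every half-space that makes up FS, and it minimizes $I_\theta$ on each. So $\nabla I_\theta(\lambda)$ is a multiple of $\mathbf x_1-\mathbf x_j$ for every $j\ne1$. The features are not collinear, so the gradient is zero, a contradiction. □

Combining Theorem 1, Lemma 4 and (8) proves our main result.

**Theorem 2** (Strict improvement at every parameter) Let Assumption 2 hold. The rule that selects the best system under $\theta_T^+$ is consistent. For **every** $\theta\in\Theta$ with a unique best system,

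$$\limsup_{T\to\infty}\frac1T\log\mathsf P_\theta(\theta_T^+\in\mathrm{FS})\;<\;-\rho(\theta)\;=\;\lim_{T\to\infty}\frac1T\log\mathsf P_\theta(\hat\theta_T\in\mathrm{FS}).$$

One might hope to continue the improvement until the KL rate is reached everywhere. The next theorem, a counterpart for selection of the nonexistence result of Kester and Kallenberg (1986), shows that this is impossible.

**Theorem 3** (The KL rate is unattainable) Let the link, features and allocation be as in Assumption 2. No selection rule has exponent at least $\bar\rho(\theta)$ at every $\theta\in\mathbb R^d$ with a unique best system.

*Proof of Theorem 3.* Choose $\lambda$ whose slope exposes an edge of the convex hull of the $\mathbf z_i$. Then $b(\lambda)\ne0$, and exactly two systems, say 1 and 2, tie for best. Put $\mathbf c=\mathbf x_1-\mathbf x_2$ and $K(\tilde\lambda,\theta)=D(\boldsymbol\mu(\tilde\lambda),\theta)$. The map

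$$\theta\mapsto-\nabla_{\tilde\lambda}K(\lambda,\theta)=\sum_i\alpha_i\dot g(\lambda'\mathbf x_i)\big(\eta(\theta'\mathbf x_i)-\eta(\lambda'\mathbf x_i)\big)\mathbf x_i$$

vanishes at $\theta=\lambda$, where its Jacobian is the Fisher information $H\succ0$. For small $|\tau|$, it therefore takes the value $\tau\mathbf c$ at a point $\theta_\tau=\lambda+\tau H^{-1}\mathbf c+o(\tau)$. For small $\tau>0$, system 1 is best under $\theta_\tau$, and system 2 is best under $\theta_{-\tau}$. These two parameters are nonparallel, because $b(\lambda)\ne0$, $\lambda'\mathbf c=0$ and $\mathbf c'H^{-1}\mathbf c>0$.

On a fixed small ball around $\lambda$, only systems 1 and 2 can be best, and $K(\cdot,\theta_{\pm\tau})$ is convex for small $\tau$. Outside that ball, $K(\cdot,\theta_{\pm\tau})$ is bounded away from zero, whereas $K(\lambda,\theta_{\pm\tau})\to0$. The gradient condition thus gives $\bar\rho(\theta_{\pm\tau})=K(\lambda,\theta_{\pm\tau})$.

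The gradients of $D(\cdot,\theta_{\pm\tau})$ at $\boldsymbol\mu(\lambda)$ have coordinates $\alpha_i(\eta(\lambda'\mathbf x_i)-\eta(\theta_{\pm\tau}'\mathbf x_i))$. They are nonzero, and by Lemma 3(b) they do not point in opposite directions. Hence they have a common descent direction, and some $y\in M^S$ satisfies $D(y,\theta_{\pm\tau})<\bar\rho(\theta_{\pm\tau})$ for both signs.

Under $\mathsf P_y$, any rule fails to select system 1, or fails to select system 2, with probability at least $1/2$ along a subsequence. By (4), its exponent is below $\bar\rho$ at $\theta_\tau$ or at $\theta_{-\tau}$. □

We close this section with three comments. First, the requirement $|S|>4d$ has the right order. If $|S|=d$, the model fits the sample means exactly, and $\rho=\bar\rho$ for every link. When $k>4d$, the theorems cover equal allocation and every static allocation that reserves a positive share for each system. The null set of features depends on neither $\alpha$ nor $\theta$. Consequently, the benchmark $\rho^*$ of Ahn and Shin (2020) is exceeded whenever an allocation attaining it samples more than $4d$ systems.

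Second, the gain does not come merely from knowing a bounded set that contains $\theta$. The estimator is consistent on all of $\mathbb R^d$, and under a canonical link no such estimator improves on the MLE anywhere. For the probit and complementary log-log models, no bounded set is involved at all.

Third, the new exponent lies in $(\rho(\theta),\bar\rho(\theta)]$. The rate function of the MLE and the KL divergence agree to second order, so the relative gain vanishes as $\theta$ approaches a tie. The effect is therefore invisible to the Euclidean approximation of Ahn and Shin (2020).

## 4 AN EXAMPLE WITH A LARGE GAIN

Away from ties, the avoidable loss of the MLE can be large. We show this in a probit model where a dominating rule can be written down directly. Let $d=1$, $k=2$, $x_1=1$ and $x_2=\varepsilon$, where $0<\varepsilon<1/2$. Take $\alpha=(\varepsilon,1)/(1+\varepsilon)$. System 1 is best exactly when $\theta>0$. Evaluating the score at zero shows that the MLE is positive exactly when $\bar Y_1+\bar Y_2>1$.

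Consider the following rule. Select system 1 if $\bar Y_1\ge1/2+\varepsilon$, select system 2 if $\bar Y_1\le1/2-\varepsilon$, and otherwise follow the MLE.

**Proposition 2** (Unbounded gain) The exponent $e(\theta)$ of this rule satisfies $e(\theta)\ge\rho(\theta)$ for all $\theta\ne0$, and

$$\liminf_{|\theta|\to\infty}\frac{e(\theta)}{\rho(\theta)}\ge\frac1{2\varepsilon}-1.$$

*Proof of Proposition 2.* By symmetry, let $\theta>0$. Let $\Phi$ be the standard normal distribution function, and put

$$q(t)=\mathrm{kl}(1/2,\eta(t))=-\tfrac12\log\big(4\Phi(t)\Phi(-t)\big).$$

The second derivative of $-\log\Phi$ lies in $(0,1)$, so $q(t)\le t^2/2$. Also $\eta(\theta)\ge\theta^2/2$, because $\Phi(-\theta)\le e^{-\theta^2/2}/2$. The score at zero vanishes at $y=(1/2,1/2)$ and at $y=(1,0)$. Applying (6) at these two points gives

$$\rho(\theta)\le\alpha_1\big(q(\theta)+\varepsilon\theta^2/2\big),\qquad\rho(\theta)\le-\alpha_1\log\Phi(\theta)-\alpha_2\log\Phi(-\varepsilon\theta).\tag{16}$$

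The new rule errs when the MLE does not only if $\bar Y_1\le1/2-\varepsilon$. That event has exponent

$$\alpha_1\mathrm{kl}(1/2-\varepsilon,\eta(\theta))\ge\alpha_1\big(q(\theta)+\varepsilon\eta(\theta)\big)\ge\rho(\theta).$$

Hence $e(\theta)\ge\rho(\theta)$.

Every error of the new rule requires $\bar Y_1<1/2+\varepsilon$. As $\theta\to\infty$, this gives

$$e(\theta)\ge\alpha_1\mathrm{kl}(1/2+\varepsilon,\eta(\theta))\sim\alpha_1(1/2-\varepsilon)\theta^2/2.$$

The second bound in (16) is asymptotic to $\alpha_1\varepsilon\theta^2/2$. Taking the ratio completes the proof. □

In this example, the MLE weights the two systems as is appropriate near the tie $\theta=0$. For large $\theta$, misleading outcomes from system 1 are far less likely than those weights suggest. Under the logistic link, the same weights are appropriate at every $\theta$.

## 5 CONCLUDING REMARKS

For generic features and static allocations with enough support, the link function decides whether maximum likelihood should be used for selection. With a canonical link, it has the best exponent at every parameter. With any other link satisfying Assumption 1, a single rule beats it throughout any given compact parameter set, and throughout the whole space for the probit and complementary log-log links.

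Our results concern exponents, and we do not claim that the max-min problem (9) can be solved efficiently. Finding a tractable dominating estimator remains open. So does the joint design of the selection rule and a dynamic allocation.
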